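# Dimension-Free Logarithmic Regret for Online Feature Selection in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online learning of transition models by multinomial logistic regression with a group lasso penalty. Nguyen, Li, Silander and Leong (2013) bound the penalised regret by $O(\sqrt T)$. We improve this to $O(\lambda^{-2}\log(1+\lambda^2\sqrt T))$ for comparators of bounded norm, where $\lambda$ is the penalty weight. The bound holds for every bounded data sequence, and it depends on neither the number of features nor the number of classes. A matching lower bound shows that it is the minimax rate in feature-rich problems. Every model the learner uses is sparse, and the work per round is linear in the number of features.

## 1. Introduction

An agent in model-based reinforcement learning (RL) may observe many features of which only a few help to predict the effects of its actions. Nguyen et al. (2013) select these features online with mDAGL, a dual averaging method that pays a log-loss and a group lasso penalty in every round. Their Theorem 2 bounds its regret by $O(\sqrt T)$, whatever the number of features $d$. Newton-type methods reach $O(\log T)$, but pay a factor proportional to $d$. Without a penalty, this trade-off cannot be avoided.

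We show that the penalty removes it. Around a sparse model, the group lasso has a quadratic lower bound that is curved in all directions but one per selected feature. Our learner permanently replaces part of each round's penalty by this bound. It keeps the rest in exact form, which forces the next model to be sparse too. The data then have to supply curvature in only a few directions, although these may change over time.

We first describe the learning problem. We then give the update rule, its regret bound, a matching lower bound and a consequence for planning. Full proofs are in the supplementary material after the references.

## 2. Method

We keep the model and the objective of Nguyen et al. (2013), and change only the learner.

### 2.1. Transition models based on action effects

A situation calculus Markov decision process (CMDP) has finite sets $S$ of states and $A$ of actions, known rewards in $[0,1]$, and a discount $\gamma<1$. Each state $s$ has a feature vector $x(s)\in\mathbb R^d$. An action produces one of $K\ge2$ random effects, which together with $s$ determines the next state. Learning the dynamics is thus one $K$-class prediction problem per action.

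### 2.2. Logarithmic regret with group lasso

#### 2.2.1. The penalised regret

A matrix $W\in\mathbb R^{K\times d}$ predicts class $k$ with probability $P(k\mid x;W)\propto e^{(Wx)_k}$. We write $W_{\cdot i}$ for its $i$th column and $\|\cdot\|$ for the Euclidean or Frobenius norm. Put

$$\mu=\lambda\sqrt K,\qquad \Psi(W)=\mu\sum_{i=1}^d\|W_{\cdot i}\|,\qquad h(W)=\tfrac12\|W\|^2 .$$

In round $t$ the learner chooses $W^t$ and then observes $(x^t,y^t)$. With $l_t(W)=-\log P(y^t\mid x^t;W)$, its regret is

$$R_T(W)=\sum_{t=1}^T\big(l_t(W^t)+\Psi(W^t)\big)-\sum_{t=1}^T\big(l_t(W)+\Psi(W)\big).$$

Comparators lie in $\mathcal W=\{W:\|W\|\le B\}$. We assume $\|x^t\|\le1$, so that gradients have norm at most $\sqrt2$. For features of norm at most $X$, replace $B$ by $BX$ and $\lambda$ by $\lambda/X$ throughout. We also assume $0<\mu\le\sqrt2$, since for larger $\mu$ the zero matrix is optimal in every round.

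The bound of Nguyen et al. is $(\alpha D^2+G^2/\alpha)\sqrt T$, where $D^2=B^2/2$ and $G^2=2$ in our notation. With the best step parameter $\alpha$, it reads

$$R_T(W)\le 2B\sqrt T. \tag{1}$$

#### 2.2.2. Online learning with a curved penalty

We call our method cDAGL, for curved dual averaging with group lasso. Its constants are

$$\kappa=\frac{e^{-\sqrt2B}}{2K},\qquad r=\frac{64}{\mu^2},\qquad \rho=\frac{2\kappa}{r},\qquad N=\frac{\min\{r,Kd\}}{\kappa},\qquad \beta_t=\min\Big\{\frac{\sqrt t}{B},\frac N{B^2}\Big\}.$$

It maintains a convex quadratic $Q_t$, column weights $m_{t,i}$ and a set $J_t$ of admitted features.

**Algorithm 1** The cDAGL update

Start with $Q_1=0$, $m_{1,i}=1$ and $J_0=\emptyset$. For $t=1,2,\dots$:

1. Play the minimiser $W^t$ over $\mathcal W$ of
$$F_t(W)=Q_t(W)+\mu\sum_i m_{t,i}\|W_{\cdot i}\|+\beta_th(W).$$
2. Set $\Gamma^t=-\nabla Q_t(W^t)$ and $Z^t_{\cdot i}=\Gamma^t_{\cdot i}/\max\{m_{t,i},\|\Gamma^t_{\cdot i}\|/\mu\}$. Define
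$$\psi_t(W)=\langle Z^t,W\rangle+2\rho\sum_i\Big(\|W_{\cdot i}\|^2-\mu^{-2}\langle Z^t_{\cdot i},W_{\cdot i}\rangle^2\Big).$$
3. Observe $(x^t,y^t)$. Set $J_t=J_{t-1}\cup\{i:\sum_{\tau\le t}|x_i^\tau|>\mu t/6\}$.
4. Let $\tilde l_t$ be $l_t$ with the features outside $J_t$ set to zero. With $G^t=\nabla\tilde l_t(W^t)$, define
$$q_t(W)=\langle G^t,W-W^t\rangle+\tfrac\kappa2\langle G^t,W-W^t\rangle^2 .$$
5. Set $Q_{t+1}=Q_t+q_t+\frac14\psi_t$ and $m_{t+1,i}=m_{t,i}+c_{t,i}$, where $c_{t,i}=\frac34$ for $i\in J_t$ and $c_{t,i}=\frac12$ otherwise.

Like mDAGL, the method selects features by thresholding columns. We can also bound the number selected.

**Theorem 1 (Update Rule)** *In every round there is $\nu_t\ge0$ such that*

$$W^t_{\cdot i}=\begin{cases}0&\text{if }\|\Gamma^t_{\cdot i}\|\le\mu m_{t,i},\\[2pt] \dfrac1{\beta_t+\nu_t}\Big(1-\dfrac{\mu m_{t,i}}{\|\Gamma^t_{\cdot i}\|}\Big)\Gamma^t_{\cdot i}&\text{otherwise.}\end{cases}$$

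*Moreover:*

*(a) $Z^t\in\partial\Psi(W^t)$ and $\|Z^t\|\le8$, so $W^t$ has at most $r=64/(K\lambda^2)$ nonzero columns.*

*(b) $W^t_{\cdot i}=Z^t_{\cdot i}=0$ for every $i\notin J_{t-1}$.*

*(c) $|J_t|\le72\mu^{-2}\log_2(2t)$.*

The rule is implicit, because $\Gamma^t$ depends on $W^t$. By (b) and (c), a round consists of $O(d)$ counter updates and one convex program in $O(\lambda^{-2}\log 2t)$ variables, whose size does not depend on $d$. As is usual for online Newton methods, we assume that this program is solved exactly.

To state the main result, define

$$\Lambda(N,u)=N\log(1+u/N).$$

This function is nondecreasing in each argument, is at most $u$, and satisfies $\Lambda(cN,cu)=c\Lambda(N,u)$.

**Theorem 2 (Regret Bound)** *For every data sequence, every $T\ge1$ and every $W\in\mathcal W$, cDAGL satisfies*

$$R_T(W)\le9\,\Lambda(N,B\sqrt T),\qquad N=2e^{\sqrt2B}\min\{64\lambda^{-2},\,K^2d\}. \tag{2}$$

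[**Proof Sketch**] The function $\psi_t$ lies below $\Psi$, and exchanging one for the other does not move the current minimiser. The regret therefore reduces to a sum of squared gradient norms, in a metric that includes the curvature of the $\psi_t$. By Theorem 1(a), that curvature falls short of a multiple of the identity by a matrix of small trace. A rescaled log-determinant then bounds the sum without reference to the dimension. See Appendix B.

The bound (2) never exceeds $4.5$ times (1). For fixed $B$ and $\lambda$ it is $O(\log T)$, uniformly in $d$ and $K$. The average regret thus improves from $O(1/\sqrt T)$ to $O(\log T/T)$.

The norm constraint can also be dropped. The best matrix in hindsight does at least as well as zero, so it has $\Psi(W)\le\log K$. Taking $B=(\log K)/\mu$ gives logarithmic regret against all of $\mathbb R^{K\times d}$, with a constant depending only on $K$ and $\lambda$.

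The next result shows that the rate is optimal. Let $c_K=\sqrt{K/(K-1)}$.

**Theorem 3 (Lower Bound)** *There is a universal constant $c>0$ such that the following holds whenever $K\ge2$, $d\ge3$, $B\ge1$, $\mu\le1/(64B^2)$ and $T\ge1$. For every learner, possibly randomised and not confined to $\mathcal W$, there are a data sequence and a $W\in\mathcal W$ with*

$$\mathbb E\,R_T(W)\ge c\,\Lambda\Big(e^{c_KB}\min\{B^{-4}\lambda^{-2},\,Kd\},\ B^{-2}\sqrt T\Big).$$

[**Proof Sketch**] We move a reference model as a martingale within a set on which $\Psi$ is constant. The data are drawn so that the current reference is the best possible prediction. The final reference does better in hindsight. See Appendix C.

Fix $B\ge1$, and suppose that $\mu\le1/(64B^2)$ and $Kd\ge\lambda^{-2}$. By Theorems 2 and 3, the minimax regret is

$$\Theta\big(\lambda^{-2}\log(1+\lambda^2\sqrt T)\big),$$

uniformly in $T$, $\lambda$, $K$ and $d$. The rate changes from $\sqrt T$ to $\log T$ at $T\approx\lambda^{-4}$. Theorem 3 also shows that a factor exponential in $B$ is necessary. For $K=2$, the two theorems agree up to a polynomial in $B$ for every $d\ge3$.

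### 2.3. Model-based RL with the new update

We run one copy of cDAGL per action, and let $\pi_t$ be optimal for the CMDP given by the current matrices. As in the convergence analysis of Nguyen et al., we now assume independent samples and evaluate policies in the best penalised model.

State-action pairs are drawn from a distribution $\mathcal D$. Effects follow the true dynamics, which need not be logistic. Let $W_a^*$ minimise $\mathbb E[l(W)\mid a]+\Psi(W)$ over $\mathcal W$, and let $M^*$ be the CMDP defined by these matrices.

**Theorem 4 (Value of the Learned Policies)** *Suppose that in $M^*$, started at $s_0$, the normalised discounted state-action occupancy of every stationary policy is at most $C\mathcal D$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\max_\pi V^{M^*}_\pi(s_0)-V^{M^*}_{\pi_t}(s_0)\Big]\le\frac1{(1-\gamma)^2}\sqrt{\frac{18\,C|A|\,\Lambda(N,B\sqrt T)}{T}} .$$

The conversion from regret to value is standard (Kearns & Singh, 2002; Ross & Bagnell, 2012). It gives the rate $T^{-1/4}$ from (1), and $\sqrt{\log T/T}$ from (2). The parameters need not be identifiable.

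## 3. Related work

The closest work is Theorem 2 of Nguyen et al. (2013), which builds on Xiao (2009) and Yang et al. (2010). Those analyses use only the convexity of the group lasso.

Hazan et al. (2007) obtain logarithmic regret for exp-concave losses. The surrogate $q_t$ and the log-determinant argument are theirs, and their analysis gives the $K^2d$ branch of (2). Our contribution is the $\lambda^{-2}$ branch and its optimality. Sketched and kernel Newton methods (Luo et al., 2016; Calandriello et al., 2017) avoid the dimension when the spectrum of the data decays, which we do not assume.

Improper predictors avoid the exponential dependence on $B$ (Foster et al., 2018; Agarwal et al., 2022; Di Gennaro et al., 2026). Their logarithmic bounds are linear in $d$, and they do not commit to a single penalised model. Sakaue (2026) gives optimal small-loss bounds for general convex losses. These help when the comparator fits well, whereas (2) allows any fit.

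Gerchinovitz (2013) proves regret bounds against sparse comparators by exponential weighting. In the same spirit, one could aggregate Newton learners over all supports of size $O(\mu^{-2})$. This takes $d^{O(1/\mu^2)}$ learners and leads to $K\log T+\log d$ where we have $\log T$. Gaillard and Wintenberger (2018) obtain fast rates efficiently under stochastic growth conditions. We know of no earlier dimension-free logarithmic bound for the penalised regret on arbitrary sequences.

Several other ingredients have precedents. McMahan (2011) observed that dual averaging keeps past penalties exactly, while mirror descent replaces them by linear bounds. Our update mixes the two and adds curvature. Counting selected features through the optimality conditions is familiar from lasso theory (Bickel et al., 2009), and Step 3 resembles feature screening (El Ghaoui et al., 2012). Huang et al. (2017) derive fast rates from the curvature of the constraint set.

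Our lower bound uses a martingale adversary of the kind studied by Abernethy et al. (2008). The device of balancing badly misclassified examples against examples of small norm is due to Hazan et al. (2014).

## 4. Conclusions

The group lasso penalty makes logarithmic regret possible in any number of dimensions, with $\lambda^{-2}$ in the role of the parameter count. For a fixed comparator radius and sufficiently many features, cDAGL attains the minimax rate with sparse models.

The gain has costs. The learner must know $B$, and it solves a small convex program where mDAGL has a closed form. Our constants are large, and we report no experiments. The feature norm enters through $X^2/\lambda^2$, so many dense features remain expensive, as Theorem 3 shows they must. For $K\ge3$, the exponents $c_KB$ and $\sqrt2B$ in our two bounds differ, and we leave this gap open.

## Supplementary material

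We identify $K\times d$ matrices with vectors in $\mathbb R^{Kd}$. From $K\ge2$ and $\mu\le\sqrt2$ we have

$$\kappa B\le\frac1{4\sqrt2\,e}<\frac1{15},\qquad r\ge32,\qquad \rho B=\frac{\kappa B\mu^2}{32}\le\min\Big\{\frac1{240},\frac\mu4\Big\}. \tag{3}$$

Let $\Pi_t$ be block diagonal with blocks $\mu^{-2}Z^t_{\cdot i}(Z^t_{\cdot i})^\top$. By definition $\|Z^t_{\cdot i}\|\le\mu$, so $0\preceq\Pi_t\preceq I$. In this notation,

$$\psi_t(W)=\langle Z^t,W\rangle+2\rho\langle W,(I-\Pi_t)W\rangle .$$

Hence $Q_t$ is convex and $F_t$ is strongly convex.

### A. Proof of Theorem 1

Optimality over the ball gives $\nu_t\ge0$ and $Z\in\partial\Psi(W^t)$ with

$$\Gamma^t_{\cdot i}=m_{t,i}Z_{\cdot i}+(\beta_t+\nu_t)W^t_{\cdot i}\quad\text{for all } i. \tag{4}$$

If $W^t_{\cdot i}=0$, then $Z_{\cdot i}=\Gamma^t_{\cdot i}/m_{t,i}$ and $\|\Gamma^t_{\cdot i}\|\le\mu m_{t,i}$. Otherwise $Z_{\cdot i}=\mu W^t_{\cdot i}/\|W^t_{\cdot i}\|$, so $\Gamma^t_{\cdot i}$ is a positive multiple of $W^t_{\cdot i}$ with norm $\mu m_{t,i}+(\beta_t+\nu_t)\|W^t_{\cdot i}\|$. This proves the thresholding rule and shows that $Z=Z^t$.

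**(a)** Suppose inductively that $\|Z^\tau\|\le8$ for all $\tau<t$. Then

$$\|\nabla q_\tau(W^t)\|\le\sqrt2+4\kappa B,\qquad \|\tfrac14\nabla\psi_\tau(W^t)\|\le2+\rho B .$$

By (3) these bounds sum to less than $4$, so $\|\Gamma^t\|\le4(t-1)$. Since $m_{t,i}\ge t/2$, we get $\|Z^t\|\le8$. Each nonzero column of $W^t$ contributes $\mu^2$ to $\|Z^t\|^2$, which gives the count. We also record that

$$\operatorname{tr}\Pi_t=\|Z^t\|^2/\mu^2\le r. \tag{5}$$

**(b)** Let $i\notin J_{t-1}$. For $\tau<t$ we have $G^\tau_{\cdot i}=0$ and, by induction, $Z^\tau_{\cdot i}=0$. Therefore $\Gamma^t_{\cdot i}=-\rho(t-1)W^t_{\cdot i}$. Taking the inner product of (4) with $W^t_{\cdot i}$ forces $W^t_{\cdot i}=0$, and then $Z^t_{\cdot i}=0$.

**(c)** Suppose that $i$ is admitted at a time $\tau\in[2^j,2^{j+1})$. Cauchy–Schwarz gives $\sum_{t'\le\tau}(x_i^{t'})^2>\mu^22^j/36$. The squares of all feature values seen before time $2^{j+1}$ sum to at most $2^{j+1}$. So at most $72/\mu^2$ features are admitted in this interval, and at most $\log_2(2t)$ such intervals meet $[1,t]$. ∎

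### B. Proof of Theorem 2

**Lemma 1 (Loss Surrogate)** *For $W\in\mathcal W$, we have $q_t(W)\le\tilde l_t(W)-l_t(W^t)$.*

*Proof.* Theorem 1(b) gives $\tilde l_t(W^t)=l_t(W^t)$. At any point of $\mathcal W$, two logits differ by at most $\sqrt2B$, so every predicted probability $p_k$ is at least $2\kappa$. Write $y=y^t$. Along a direction that changes the logits by $v$, the first derivative of $\tilde l_t$ is $\mathbb E_pv-v_y$, and the second is

$$\operatorname{Var}_p(v)\ge p_y(\mathbb E_pv-v_y)^2 .$$

Thus $e^{-2\kappa\tilde l_t}$ is concave on $\mathcal W$. With $g=\langle G^t,W-W^t\rangle$, its tangent inequality gives

$$\tilde l_t(W)-\tilde l_t(W^t)\ge-\frac1{2\kappa}\log(1-2\kappa g).$$

By (3), $|2\kappa g|\le4\sqrt2\kappa B\le\frac12$. The claim follows from $-\log(1-z)\ge z+z^2/4$ for $|z|\le\frac12$. ∎

**Lemma 2 (Penalty Surrogate)** *We have $\psi_t\le\Psi$ on $\mathcal W$. Moreover, $\psi_t(W^t)=\Psi(W^t)$ and $\nabla\psi_t(W^t)=Z^t$.*

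*Proof.* If $\|z\|\le\mu$ and $\|w\|\le B$, factoring the difference of squares gives

$$\mu^2\|w\|^2-\langle z,w\rangle^2\le2\mu B\,\big(\mu\|w\|-\langle z,w\rangle\big).$$

Since $2\rho\le\mu/(2B)$ by (3), summing over the columns gives $\psi_t\le\Psi$. The inclusion $Z^t\in\partial\Psi(W^t)$ implies $\langle Z^t,W^t\rangle=\Psi(W^t)$ and $\Pi_tW^t=W^t$. These give the two equalities. ∎

**Lemma 3 (Dimension-Free Potential)** *Let $\beta>0$, and put*

$$C_t=\kappa\sum_{\tau\le t}G^\tau(G^\tau)^\top,\qquad H_t(\beta)=\beta I+C_t+\rho\sum_{\tau\le t}(I-\Pi_\tau).$$

*Then*

$$\kappa\sum_{t=1}^T\langle G^t,H_t(\beta)^{-1}G^t\rangle\le r+2r\Big(\frac\rho\beta+\log\Big(1+\frac{\rho T}\beta\Big)\Big).$$

*Proof.* Set $b_t=\beta+\rho t$, and define the positive definite matrices

$$Y_t=H_t(\beta)/b_t,\qquad X_t=\big(H_t(\beta)-\kappa G^t(G^t)^\top\big)/b_t .$$

Then $Y_0=I$, and $\operatorname{tr}C_t\le2\kappa t=r\rho t\le rb_t$. Concavity of $\log\det$ gives

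$$\kappa\langle G^t,H_t(\beta)^{-1}G^t\rangle=\operatorname{tr}\big(Y_t^{-1}(Y_t-X_t)\big)\le\log\det Y_t-\log\det X_t. \tag{6}$$

Since $b_tX_t=b_{t-1}Y_{t-1}+\rho(I-\Pi_t)$, concavity also gives

$$\log\det Y_{t-1}-\log\det X_t\le\operatorname{tr}\big(X_t^{-1}(Y_{t-1}-X_t)\big)=\frac\rho{b_{t-1}}\Big(Kd-\operatorname{tr}\big(X_t^{-1}(I-\Pi_t)\big)\Big).$$

We have $X_t\preceq I+C_{t-1}/b_t$, and hence $X_t^{-1}\succeq2I-X_t\succeq I-C_{t-1}/b_t$. Using $0\preceq I-\Pi_t\preceq I$ and (5),

$$\operatorname{tr}\big(X_t^{-1}(I-\Pi_t)\big)\ge Kd-\operatorname{tr}\Pi_t-\operatorname{tr}C_{t-1}/b_t\ge Kd-2r .$$

The dimension cancels. The right side of (6) is therefore at most

$$\log\det Y_t-\log\det Y_{t-1}+2r\rho/b_{t-1}.$$

Sum over $t$. To finish, use $\log\det Y_T\le\operatorname{tr}(Y_T-I)\le\operatorname{tr}C_T/b_T\le r$ and $\sum_{t\le T}\rho/b_{t-1}\le\rho/\beta+\log(b_T/\beta)$. ∎

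We now prove the theorem. Write $\omega_t=\langle G^t,H_t(\beta_t)^{-1}G^t\rangle$.

**Step 1: the exchange preserves the minimum.** Define

$$F_t'(W)=Q_t(W)+\tfrac14\psi_t(W)+\mu\sum_i(m_{t+1,i}-1)\|W_{\cdot i}\|+\beta_th(W).$$

The matrix $W^t$ is supported on $J_t$, where $c_{t,i}=\frac34$. Lemma 2 therefore gives $F_t'(W^t)=F_t(W^t)$. It also shows that $F_t'$ has a subgradient at $W^t$ whose $i$th column is

$$-\Gamma^t_{\cdot i}+\big(m_{t,i}+c_{t,i}-\tfrac34\big)Z^t_{\cdot i}+\beta_tW^t_{\cdot i}.$$

For each $i$, either $c_{t,i}=\frac34$ or $Z^t_{\cdot i}=0$. By (4), this subgradient equals $-\nu_tW^t$, as it does for $F_t$. So $W^t$ also minimises $F_t'$ over $\mathcal W$.

**Step 2: telescoping.** The function $F_t'$ is a convex function plus a quadratic with Hessian $H_t(\beta_t)-\kappa G^t(G^t)^\top$. For $W\in\mathcal W$ and $\Delta=W-W^t$, Step 1 thus gives

$$F_t'(W)+q_t(W)\ge F_t(W^t)+\langle G^t,\Delta\rangle+\tfrac12\langle\Delta,H_t(\beta_t)\Delta\rangle\ge F_t(W^t)-\tfrac12\omega_t. \tag{7}$$

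Since $F_{t+1}=F_t'+q_t+\Psi+(\beta_{t+1}-\beta_t)h$ and $\beta_{t+1}\ge\beta_t$, it follows that

$$F_{t+1}(W^{t+1})\ge F_t(W^t)-\tfrac12\omega_t+\Psi(W^{t+1}).$$

We have $W^1=0$ and $F_1(W^1)=0$. Summing over $t<T$ and applying (7) at time $T$ gives

$$F_T'(W)+q_T(W)\ge\sum_{t\le T}\Psi(W^t)-\tfrac12\sum_{t\le T}\omega_t. \tag{8}$$

**Step 3: return to the true losses.** The left side of (8) equals

$$\beta_Th(W)+\sum_{t\le T}\Big(q_t(W)+\tfrac14\psi_t(W)+\tfrac34\Psi(W)-\tfrac\mu4\sum_{i\notin J_t}\|W_{\cdot i}\|\Big).$$

The log-loss is $\sqrt2$-Lipschitz in the logits, so

$$\tilde l_t(W)\le l_t(W)+\sqrt2\sum_{i\notin J_t}|x_i^t|\,\|W_{\cdot i}\| .$$

For each $i$, the rounds $t\le T$ with $i\notin J_t$ form an initial segment $1,\dots,t_i$. By the admission rule, $\sqrt2\sum_{t\le t_i}|x_i^t|\le\sqrt2\mu t_i/6\le\mu t_i/4$. The negative terms above therefore cover the cost of ignoring these features. Applying Lemmas 1 and 2 in (8), we obtain

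$$R_T(W)\le\beta_Th(W)+\tfrac12\sum_{t\le T}\omega_t. \tag{9}$$

**Step 4: summation.** Put $T_*=N^2/B^2$ and $u=B\sqrt T/N$. For $t\le T_*$ we have $\omega_t\le2/\beta_t=2B/\sqrt t$.

If $T\le T_*$, then $u\le1$, and (9) is at most $\frac52Nu\le4N\log(1+u)$.

Now let $T>T_*$. The term $\beta_Th(W)$ and the rounds $t\le T_*$ together contribute at most $\frac52N$. All later rounds use $\beta=N/B^2$. There are two cases.

- If $N=r/\kappa$, then $\rho T/\beta=2u^2$ and $\rho/\beta=2(\kappa B/r)^2\le\frac12$. Lemma 3 gives $\frac12\sum_{T_*<t\le T}\omega_t\le N(1+\log(1+2u^2))$.
- If $N=Kd/\kappa$, use $H_t(\beta)\succeq\beta I+C_t$. Inequality (6), applied to the latter matrices, telescopes to $\kappa\sum_{T_*<t\le T}\omega_t\le\log\det(I+C_T/\beta)\le Kd\log(1+2u^2)$. So the same bound holds.

Since $u>1$,

$$R_T(W)\le N\big(\tfrac72+\log2+2\log(1+u)\big)\le9N\log(1+u).\qquad∎$$

### C. Proof of Theorem 3

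**Step 1: a scalar loss.** Every label will be $1$. Let $v=c_K(e_1-\mathbf 1/K)$, which is a unit vector in $\mathbb R^K$. For $W=vw^\top$ and margin $\xi=\langle w,x\rangle$, the loss is

$$\phi(\xi)=\log\big(1+(K-1)e^{-c_K\xi}\big).$$

Let $p$ be the predicted distribution. Then $\phi'=-c_K(1-p_1)$ and $\phi''=c_K^2p_1(1-p_1)$. The gradient with respect to the full matrix is $(p-e_1)x^\top=\phi'(\xi)vx^\top$. Since $1\le c_K\le\sqrt2$, we have the following bounds:

- $|\phi'|\le\sqrt2$ everywhere.
- $|\phi'(\xi)|\ge\frac14$ for $\xi\le\frac12$, and $|\phi'(\xi)|\ge\frac12$ for $\xi\le0$.
- $\phi''(\xi)\le\chi:=4e^{-c_K(B-1)}/K\le2$ for $\xi\le1-B$.

**Step 2: reference models.** Set

$$\delta=\frac1{2B},\qquad n=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\delta^4}{256\mu^2}\Big\rfloor\Big\},\qquad a=\frac1{4\sqrt n},\qquad\sigma=\frac\delta{2\sqrt n},$$

and let $q=\delta-4\mu$ and $\theta=4\mu/q$. The hypotheses give $n\ge1$, $\delta/2\le q\le\delta$ and $\theta\le8\mu/\delta\le\sigma$.

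We use one feature indexed by $0$ and $n$ pairs indexed by $(i,\pm)$. All other features are zero. For $u\in[-a,a]^n$, define

$$w_0(u)=B-\tfrac12,\qquad w_{i,\pm}(u)=a\pm u_i,\qquad U(u)=v\,w(u)^\top .$$

These weights are nonnegative, and their paired part has norm at most $\frac12$. Hence $U(u)\in\mathcal W$, and $\Psi(U(u))$ does not depend on $u$.

**Step 3: data for which a reference is optimal.** Define a distribution $P_0$ as follows. With probability $1-q$, let $x=\delta e_0$. With probability $q$, draw $\epsilon$ uniformly from $\{\pm1\}^n$ and output the *noisy example*

$$x_0=-(1-\delta),\qquad x_{i,\pm}=\theta\pm\sigma\epsilon_i .$$

Its paired part has norm at most $\delta$, so $\|x\|\le1$. Each of the $2n+1$ features has mean $4\mu$ under $P_0$.

At every reference, the example $\delta e_0$ has margin at most $\frac12$. A noisy example has margin at most $-(B-\frac12)(1-\delta)+\delta/2=1-B$. This margin depends on $u$ only through the additive term $2\sigma\langle\epsilon,u\rangle$.

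On the support of $P_0$, define

$$P_u(x)=\frac{P_0(x)}{4\,|\phi'(\langle w(u),x\rangle)|}.$$

By Step 1 these masses sum to at most one, and we put the remainder on $x=0$. Under $P_u$, the expected loss gradient at $U(u)$ is $-\mu v$ in each of the $2n+1$ columns and zero elsewhere. Its negative lies in $\partial\Psi(U(u))$. Therefore

$$U(u)\ \text{ minimises }\ \mathbb E_{P_u}l(W)+\Psi(W)\ \text{ over all of }\mathbb R^{K\times d}. \tag{10}$$

**Step 4: the adversary.** Put $N_0=n/\chi$, and define $T_0$ and $\eta_t$ by

$$\sqrt{T_0}=\min\Big\{\sqrt T,\frac{N_0}{\delta q}\Big\}\ge1,\qquad \eta_t=\frac{\sqrt{T_0}}{4(t+T_0)} .$$

Then $\eta_t\le\frac18$ and $\sum_t\eta_t^2\le\frac1{16}$.

Start at $u_1=0$ and draw $x^t\sim P_{u_t}$. If $x^t$ is noisy with signs $\epsilon_t$, let $\zeta_t=|\phi'(\langle w(u_t),x^t\rangle)|\,\epsilon_t$. Otherwise let $\epsilon_t=\zeta_t=0$. Update

$$u_{t+1,i}=u_{t,i}+a\eta_t\zeta_{t,i}\,\mathbb 1\{|u_{t,i}|\le a/2\}.$$

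Each coordinate moves by at most $a/2$, so the process stays in $[-a,a]^n$. Conditionally on the past, the definition of $P_u$ gives

$$\mathbb E\zeta_t=0,\qquad \tfrac q8I\preceq\mathbb E\,\zeta_t\zeta_t^\top\preceq\tfrac q2I,\qquad \Pr(x^t\text{ is noisy})\le\tfrac q2. \tag{11}$$

Thus $(u_t)$ is a martingale with $\mathbb Eu_{t,i}^2\le a^2/8$. By Chebyshev's inequality, $|u_{t,i}|\le a/2$ with probability at least $\frac12$.

**Step 5: the gain in hindsight.** Take the comparator $W=U(u_{T+1})$, and write $\Delta_t=u_{T+1}-u_t$. By (10), the learner's expected cost in round $t$ is at least that of $U(u_t)$. The penalty is the same at all references, so Taylor's theorem gives

$$\mathbb ER_T(W)\ge\sum_t\mathbb E\big[l_t(U(u_t))-l_t(W)\big]\ge\sum_t\mathbb E\Big[2\sigma\langle\zeta_t,\Delta_t\rangle-\tfrac\chi2(2\sigma)^2\langle\epsilon_t,\Delta_t\rangle^2\Big].$$

In the linear term, only the increment at time $t$ contributes to the expectation. Using (11) and $2\sigma a=\delta/(4n)$,

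$$\mathbb E\,2\sigma\langle\zeta_t,\Delta_t\rangle\ge2\sigma a\eta_t\cdot\frac q8\cdot\frac n2=\frac{\delta q}{64}\eta_t .$$

The quadratic term vanishes unless round $t$ is noisy. In that case, orthogonality of martingale increments and (11) give

$$\mathbb E\big[\langle\epsilon_t,\Delta_t\rangle^2\mid x^1,\dots,x^t\big]\le a^2\Big(2n^2\eta_t^2+\frac{qn}2\sum_{t<\tau\le T}\eta_\tau^2\Big).$$

Multiply by $\frac q2\cdot\frac\chi2(2\sigma)^2$ and sum over $t$. The quadratic terms total at most

$$\frac{\delta q}{64}\sum_t\eta_t\Big(2\chi\delta\eta_t+\frac{\delta q\,t\eta_t}{2N_0}\Big)\le\frac{\delta q}{64}\sum_t\eta_t\Big(\frac14+\frac18\Big).$$

Since $T_0\ge1$, we have $\sum_{t\le T}(t+T_0)^{-1}\ge\frac12\log(1+T/T_0)$. Therefore

$$\mathbb ER_T(W)\ge\frac{\delta q\sqrt{T_0}}{1024}\log\Big(1+\frac T{T_0}\Big)\ge2^{-11}\Lambda\big(N_0,\delta q\sqrt T\big).$$

The last step uses $\Lambda(N_0,z)\le z$ when $T_0=T$, and $T/T_0\ge\sqrt{T/T_0}$ otherwise.

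Finally, $\delta q\ge1/(8B^2)$ and

$$N_0=\tfrac14nKe^{c_K(B-1)},\qquad n\ge\min\{d/4,\ 2^{-13}B^{-4}\mu^{-2}\}.$$

Monotonicity and homogeneity of $\Lambda$ give the stated bound. The data do not depend on the learner, and $W$ is a function of the data. Some fixed sequence therefore attains the bound. ∎

### D. Proof of Theorem 4

Let $M_t$ be the model held in round $t$. Let $P^*$ and $P^t$ be the effect distributions of $M^*$ and $M_t$. For any example and any $W$,

$$l(W)-l(W_a^*)-\langle\nabla l(W_a^*),W-W_a^*\rangle=\mathrm{KL}\big(P(\cdot\mid x;W_a^*)\,\|\,P(\cdot\mid x;W)\big).$$

For $W\in\mathcal W$, optimality of $W_a^*$ gives

$$\langle\mathbb E[\nabla l(W_a^*)\mid a],W-W_a^*\rangle+\Psi(W)-\Psi(W_a^*)\ge0 .$$

Given the past, the expected regret in round $t$ is thus at least $k_t=\mathbb E_{\mathcal D}\mathrm{KL}(P^*\|P^t)$. Applying Theorem 2 to the rounds of each action yields

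$$\sum_{t\le T}\mathbb Ek_t\le9|A|\,\Lambda(N,B\sqrt T). \tag{12}$$

Let $d_\pi$ be the occupancy of a policy $\pi$ in $M^*$. Let $s'_e$ be the state reached from $s$ by effect $e$, and let $R(s,a,s'_e)$ be the reward. Subtracting the Bellman equations of the two models gives

$$V_\pi^{M^*}(s_0)-V_\pi^{M_t}(s_0)=\frac1{1-\gamma}\,\mathbb E_{d_\pi}\sum_e(P^*-P^t)(e\mid s,a)\big(R(s,a,s'_e)+\gamma V_\pi^{M_t}(s'_e)\big).$$

The last factor lies in $[0,1/(1-\gamma)]$. By Pinsker's inequality, Jensen's inequality and $d_\pi\le C\mathcal D$, the difference has absolute value at most $(1-\gamma)^{-2}\sqrt{Ck_t/2}$.

Apply this to $\pi_t$ and to an optimal policy of $M^*$. Since $\pi_t$ is optimal in $M_t$, it loses at most $(1-\gamma)^{-2}\sqrt{2Ck_t}$ in $M^*$. Averaging over $t$, and using Jensen's inequality with (12), completes the proof. ∎
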